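\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}
\title{A Universal Age--Backlog Law for Heavily Loaded Multiple Access Channels with Heterogeneous Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a centrally scheduled, memoryless multiple access channel with multi-packet reception (MPR), shared by any fixed number of data queues and energy harvesting sensors. The data load is a fraction $1-\eps$ of capacity. We assume complete resource pooling, a nondegenerate workload, fixed positive harvesting rates, and that every sensor transmission costs some data throughput. As $\eps\to0$, we determine the optimal tradeoff between weighted age of information (AoI) and mean data backlog over all causal policies. If the backlog may be $q>1$ times its minimum, the minimum AoI is $(K\Phi(q)+o(1))/\eps$. The constant $K$ is the value of a problem without queues or batteries, and the function $\Phi$ is the same for all such networks. We characterize $\Phi$ by a scalar differential equation and find its exact behavior at both ends. In the same limit, time sharing is age-optimal if and only if the MPR capability is weak, for any number of nodes and any positive weights. For two nodes, we prove that the Drift-Plus-Penalty policy of Chen, Pappas, Bj\"ornson and Larsson achieves $q/(q-1)$ in place of $\Phi(q)$. This is strictly worse for every $q>1$, and its relative excess age decays as $1/q$ instead of $1/q^2$.
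\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} age of information (AoI) of a sensor is the time since its freshest delivered sample was taken \cite{kaul}. Sensors often share a channel with devices whose packets must all be delivered. Each status update then takes service away from a queue, and the conflict is sharpest when the data traffic nearly fills the channel.

Chen, Pappas, Bj\"ornson and Larsson \cite{chen} formulated this problem for a multiple access channel (MAC) with multi-packet reception (MPR), one data queue and one energy harvesting (EH) sensor. They seek the smallest AoI compatible with queue stability, and propose a Drift-Plus-Penalty (DPP) policy whose parameter trades age against backlog. In their simulations, concurrent transmissions are used under strong MPR and not under weak MPR, which they attribute to the shape of the stable throughput region. Networks with more nodes are discussed as an extension.

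This leaves three questions. What is the best possible tradeoff between age and backlog? Does DPP attain it? Does a throughput criterion decide whether concurrency improves freshness? We answer them in the heavy-traffic limit, the first and third for arbitrary numbers of nodes.

\subsection{Related Works}
The closest work on the tradeoff is \cite{sathya}, which considers one queue and one update source. It proves that the optimal policy has a monotone switching curve, computes the tradeoff numerically, and observes that the switching curve resembles a square root. AoI and delay violations in a two-user MAC are analyzed in \cite{pappas}, and AoI under timely-throughput constraints in \cite{fount}. For larger networks, constant-factor guarantees are known under throughput constraints \cite{kadota} and general interference \cite{talak}. The age--delay tradeoff of \cite{talakdelay} and the heavy-traffic analysis of \cite{joo} concern queues of the update packets themselves. To our knowledge, no earlier work gives matching bounds on the tradeoff between sensor AoI and the backlog of coexisting traffic.

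The distinction between weak and strong MPR comes from the stability analysis in \cite{naware}. Orthogonal and non-orthogonal access are compared in terms of AoI in \cite{maatouk,wang}, through two-user analysis and suboptimal multiuser policies.

We use several ideas from queueing theory: the workload under complete resource pooling \cite{stolyar}, safety stocks \cite{bell}, and steady-state drift and generator arguments \cite{eryilmaz,braverman}. Our limiting problem is a Brownian drift control problem of the type studied in \cite{ata}. Inverse-square tradeoffs are known for power and delay \cite{berry,neely}, and a similar gain from queue-dependent control appears in dynamic pricing \cite{kim}. In those problems, the cost in a slot depends on the current queue and action. AoI instead depends on the timing of many past actions, and MPR couples these timings across sensors.

\subsection{Contributions}
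The network results concern the limit $\eps\to0$ under assumptions (A1)--(A3) of Section~\ref{sec:model}.
\begin{enumerate}
\item We prove that limiting the backlog to $q$ times its minimum multiplies the optimal AoI by a factor $\Phi(q)$ that is independent of the network (Theorem~\ref{thm:main}). The converse covers all causal policies.
\item We characterize $\Phi$ and obtain its sharp asymptotics as $q\downarrow1$ and $q\to\infty$ (Theorem~\ref{thm:phi}).
\item We prove that time sharing is asymptotically age-optimal exactly when MPR is weak (Theorem~\ref{thm:mpr}). This establishes the principle suggested in \cite{chen}, in heavy traffic, for any number of nodes.
\item We find the limiting performance of the two-node DPP policy and show that it is strictly suboptimal (Theorem~\ref{thm:dpp}).
\end{enumerate}

\section{System Model}\label{sec:model}
Time is slotted. There are $m\ge1$ data nodes $j\in\mathcal J=\{1,\dots,m\}$, $n\ge1$ sensors $i\in\{m+1,\dots,m+n\}$, and one destination. Packet arrivals $a_j(t)$ are Bernoulli with mean $\lambda_j$, and energy arrivals at sensor $i$ are Bernoulli with mean $\delta_i>0$. Arrivals are independent across nodes and slots and occur at the end of a slot. Each battery has an arbitrary capacity in $\{1,2,\dots,\infty\}$. A sensor needs one energy unit to transmit, and it always sends a fresh sample. A data node that is scheduled with an empty queue sends a dummy packet.

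\subsection{PHY Model and Success Probabilities}
In slot $t$ the scheduler selects a set $S(t)$ of transmitters. It may randomize and use the entire history of queues, batteries and acknowledgments. Let $b_k(t)\in\{0,1\}$ indicate that node $k$ is decoded, with $b_k(t)=0$ for $k\notin S(t)$. Given $S(t)=S$, these indicators have an arbitrary fixed joint law, independent of the past and of the arrivals. We write $p_{k/S}$ for the success probability of node $k$, and assume $p_k:=p_{k/\{k\}}>0$. The MPR capability is \emph{weak} if
\begin{equation}\label{eq:weak}
\sum_{k\in S}\frac{p_{k/S}}{p_k}\le1\quad\text{for every set }S.
\end{equation}
For two nodes this is the criterion of \cite{naware,chen}, with the boundary case included.

\subsection{Age of Information and Backlog}
Starting from $Q_j(0)=0$ and $A_i(0)=1$, the queues and ages obey
\[
Q_j(t+1)=\max[Q_j(t)-b_j(t),0]+a_j(t),\qquad A_i(t+1)=A_i(t)+1-b_i(t)A_i(t).
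\]
For weights $w_i>0$, define
\[
\overline A=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_iw_i\E A_i(t),\qquad
\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_j\E Q_j(t).
\]
A policy is \emph{stable} if $\overline Q<\infty$.

\subsection{Problem Formulation}
Let $r(S)=(p_{j/S})_{j\in\mathcal J}$. The data capacity region $\Lambda$ consists of the nonnegative vectors dominated by a convex combination of the $r(S)$ with $S\subseteq\mathcal J$. We set $\lambda=(1-\eps)\lambda^*$ and keep all other parameters fixed. We make three assumptions.
\begin{itemize}
\item[(A1)] \emph{Complete resource pooling.} The vector $\lambda^*$ lies in the relative interior of a facet $\{r\in\Lambda:c\cdot r=1\}$, with all $c_j>0$. We label the queues so that $c_1=\max_jc_j$.
\item[(A2)] \emph{Sensors interfere.} The \emph{loss} $\ell(S)=1-c\cdot r(S)$ is positive whenever $S$ contains a sensor.
\item[(A3)] \emph{Nondegeneracy.} The number $\sigma^2$ in \eqref{eq:sigma} is positive.
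\end{itemize}
Thus $0\le\ell(S)\le1$ for all $S$, all $\lambda_j^*$ are positive, and every point of the facet is a mixture of the $r(S)$ with $\ell(S)=0$. Let $v(S)=\E[(c\cdot a-c\cdot b)^2\mid S]$, computed with arrival rates $\lambda^*$, where dot products run over $\mathcal J$. Define
\begin{equation}\label{eq:sigma}
\sigma^2=\min\Big\{\sum_{S\subseteq\mathcal J}\pi_Sv(S):\ \pi\text{ a probability vector},\ \sum_{S\subseteq\mathcal J}\pi_Sr(S)=\lambda^*\Big\}.
\end{equation}

For one data node, (A1) means $\lambda^*=p_1$ and (A3) means $p_1<1$. Assumptions (A1) and (A2) hold for almost every load direction on the collision channel. The same is true when success probabilities are positive and strictly decrease as transmitters are added, as in the Rayleigh model of \cite{chen}.

Our object of study is
\begin{equation}
A^*_\eps(D)=\inf\{\overline A:\ \overline Q\le D\},
\end{equation}
where the infimum is over all policies. We write $A^*_\eps(\infty)$ for the infimum over stable policies. For $m=n=1$, this is the problem posed in \cite{chen}. The workload, its scaled version and the backlog scale are
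\[
W(t)=c\cdot Q(t),\qquad X(t)=\frac{2\eps}{\sigma^2}W(t),\qquad D_\eps=\frac{\sigma^2}{2c_1\eps}.
\]

\section{The Optimal Age--Backlog Tradeoff}

\subsection{The Channel Constant}
A \emph{routine} is a deterministic rule with a finite number $N$ of steps. In each step it selects a set as a function of the decoding outcomes of its earlier steps, ignoring queues and batteries. We require that each sensor is decoded with positive probability during a run. When the routine is repeated indefinitely, one step per slot, it has a finite average weighted age $\alpha$ and an average loss per step $\bar\ell>0$. Define
\begin{equation}
K=\inf_{\text{routines}}\alpha\bar\ell .
\end{equation}

\begin{lemma}\label{lem:K}
Let $\kappa_i>0$ and $K_\kappa=\frac12\big(\sum_i\sqrt{w_i\kappa_i}\big)^2$. Consider the condition
\begin{equation}\label{eq:star}
\sum_i\kappa_ip_{i/S}\le\ell(S)\quad\text{for every }S.
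\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:star} holds, then $K\ge K_\kappa$.
\item[(b)] If each sensor $i$ belongs to a set $S_i$ with $\ell(S_i)=\kappa_ip_{i/S_i}$, then $K\le K_\kappa$. If in addition \eqref{eq:star} fails, then $K<K_\kappa$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:K}.\end{IEEEproof}

By (A2), condition \eqref{eq:star} holds for small $\kappa_i$, so $K>0$. For a single sensor, the lemma gives $K=\frac12w_i\min_{S\ni i}\ell(S)/p_{i/S}$.

\subsection{The Universal Curve}
Let $\mathcal U$ be the class of $C^2$ functions $u:[0,\infty)\to(0,\infty)$ such that $u,1/u,u',u''$ are bounded and $\limsup_{x\to\infty}u(x)<1$. We interpret $\eps u(x)$ as the throughput given up to the sensors when $X=x$. Let $f_u$ be the probability density on $[0,\infty)$ proportional to $\exp\int_0^x(u-1)$, and put
\begin{equation}\label{eq:phi}
J(u)=\int_0^\infty\frac{f_u}{u}\,dx,\qquad M(u)=\int_0^\infty xf_u\,dx,\qquad
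\Phi(q)=\inf\{J(u):u\in\mathcal U,\ M(u)\le q\}.
\end{equation}
No parameter of the network appears in \eqref{eq:phi}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] $A^*_\eps(\infty)\ge K/\eps$ for all $\eps\in(0,1)$, and $\eps A^*_\eps(\infty)\to K$ as $\eps\to0$.
\item[(b)] If $q<1$ and $\eps$ is small enough, no policy has $\overline Q\le qD_\eps$.
\item[(c)] For every $q>1$,
\begin{equation}
\lim_{\eps\to0}\eps A^*_\eps(qD_\eps)=K\,\Phi(q).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv} for the converse and Appendix~\ref{app:ach} for achievability.\end{IEEEproof}

\begin{remark}
The minimum backlog is asymptotic to $D_\eps$, and $A^*_\eps(qD_\eps)/A^*_\eps(\infty)\to\Phi(q)$. This limit does not depend on the numbers of nodes, the channel, the weights, the harvesting rates or the battery sizes.
\end{remark}

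Let $-a_\star\approx-2.338$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{thm:phi}
The function $\Phi$ is convex and nonincreasing on $(1,\infty)$, and has the following properties.
\begin{enumerate}
\item[(a)] For each $h>0$ there is a unique number $\gamma=\gamma(h)$ such that
\begin{equation}\label{eq:ode}
y'-y+2\sqrt y+hx=\gamma,\qquad y(0)=0,
\end{equation}
has a solution $y_h$ on $[0,\infty)$ with $h\le y_h'\le\gamma$. Moreover, $\Phi(q)=\max_{h>0}[\gamma(h)-hq]$.
\item[(b)] $\frac{\pi}{4(q-1)}\le\Phi(q)<\frac q{q-1}$ for $q>1$, and $\Phi(q)\le1+\frac8{q(q-4)}$ for $q>4$.
\item[(c)] $\displaystyle\lim_{q\downarrow1}(q-1)\Phi(q)=\frac\pi4$ and $\displaystyle\lim_{q\to\infty}q^2(\Phi(q)-1)=\frac{16a_\star^3}{27}\approx7.57$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:phi}.\end{IEEEproof}

\begin{remark}
The proof shows that $J+hM$ is minimized, in the limit, by truncations of $u=y_h^{-1/2}$. The spacing of updates is then proportional to $\sqrt{y_h(x)}$, which lies between $\sqrt{hx}$ and $\sqrt{\gamma x}$. This agrees with the shape observed numerically in \cite{sathya}.
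\end{remark}

\subsection{A Policy that Approaches the Curve}
Algorithm~\ref{alg} runs a fixed routine on a slow clock whose speed depends on the workload. The remaining slots serve data and keep almost all of the workload in queue~1.

Let $\pi^*$ attain \eqref{eq:sigma}. Consider the finitely many vectors $d$ with $c\cdot d=0$ and $d_j=\pm1$ for $j\ge2$. By (A1), there are $\eta_0>0$ and distributions $\pi^d$ on zero-loss sets with mean rate vectors $\lambda^*+\eta_0d$.

\begin{algorithm}[t]
\caption{Workload-Paced Routine (for small $\eps$)}\label{alg}
\begin{enumerate}
\item Fix a routine and $u\in\mathcal U$. Set $\eta=\eps^{1/4}$ and $L=\lceil\eps^{-1/2}\rceil$.
\item In slot $t$, set $H=1$ if all batteries are nonempty and $H=0$ otherwise. With probability $\theta=\eps Hu(X(t))/\bar\ell$, execute the next step of the routine. Restart the routine after its last step.
\item Otherwise, leave the routine paused. For $j\ge2$, set $d_j=1$ if $Q_j(t)>L$ and $d_j=-1$ if not. Choose $d_1$ so that $c\cdot d=0$, and draw $S(t)$ from $(1-\eta/\eta_0)\pi^*+(\eta/\eta_0)\pi^d$.
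\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:ach}
Under (A1)--(A3), Algorithm~\ref{alg} is stable for small $\eps$. As $\eps\to0$, it satisfies $\eps\overline A\to\alpha\bar\ell J(u)$ and $\overline Q/D_\eps\to M(u)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

\section{Time Sharing and the Drift-Plus-Penalty Policy}

\subsection{When Concurrency Reduces the AoI}
Define $A^{\rm TS}_\eps(D)$ in the same way as $A^*_\eps(D)$, but over policies with at most one transmitter per slot. It is infinite if no such policy is feasible.

\begin{theorem}\label{thm:mpr}
Assume (A1)--(A3), and fix any positive weights and any $q\in(1,\infty]$. As $\eps\to0$, the ratio $A^{\rm TS}_\eps(qD_\eps)/A^*_\eps(qD_\eps)$ has a limit in $[1,\infty]$ that does not depend on $q$. The limit equals $1$ if and only if MPR is weak. In that case $K=\frac12\big(\sum_i\sqrt{w_i/p_i}\big)^2$.
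\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:K}.\end{IEEEproof}

\begin{remark}
A single set that violates \eqref{eq:weak} gives a strict gain for every choice of weights. This holds even when its sensors prefer incommensurable update periods, because the periods can be aligned at a cost smaller than the gain.
\end{remark}

\subsection{Performance of the DPP Policy}
Let $m=n=1$ and $w_2=1$. The AoI version of the DPP policy \cite[Algorithm~1]{chen} has a parameter $V>0$. It maximizes $p_{1/S}Q_1(t)+Vp_{2/S}A_2(t)$ over the sets permitted by the battery. Ties may be broken arbitrarily. Here
\[
D_\eps=\frac{1-p_1}{\eps},\qquad K=\frac\kappa2,\qquad
\kappa=\min\Big\{\frac1{p_2},\ \frac{1-p_{1/\{1,2\}}/p_1}{p_{2/\{1,2\}}}\Big\}.
\]

\begin{theorem}\label{thm:dpp}
Suppose $p_{1/\{1,2\}}<p_1<1$. Fix $V>0$ and let $q=1+V/(p_1(1-p_1))$. As $\eps\to0$, the DPP policy satisfies
\[
\overline Q/D_\eps\to q,\qquad \eps\overline A\to K\frac q{q-1}>K\Phi(q).
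\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:dpp}.\end{IEEEproof}

\begin{remark}
The curve $q/(q-1)$ is also obtained with constant $u$. In this limit, DPP therefore does no better than a policy that never looks at the queue. To come within $1\%$ of the minimum AoI, it needs $101$ times the minimum backlog. By Theorem~\ref{thm:phi}(b), $31$ times is enough.
\end{remark}

\subsection{Discussion on Further Extension}
Our results do not cover a number of sensors that grows as $\eps\to0$, harvesting rates that vanish with $\eps$, or loads that approach a lower-dimensional face of $\Lambda$. Algorithm~\ref{alg} requires the arrival rates and channel statistics. With several sensors and strong MPR, we have a closed form for $K$ only when the two bounds of Lemma~\ref{lem:K} meet. Theorem~\ref{thm:mpr} is asymptotic, and we do not claim that weak MPR makes time sharing exactly optimal at a fixed load.

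\section{Conclusions}
For a heavily loaded MAC satisfying (A1)--(A3), the optimal AoI factors into a channel constant and a universal function of the permitted backlog. The weak MPR condition decides whether concurrent transmission is useful in this regime. For two nodes, DPP approaches the minimum AoI as its parameter grows, but the normalized backlog it needs is of the order of the square of the optimal one.

\appendices

\section{Preliminaries}\label{app:pre}
Constants $C$ and implied constants may depend on the network and on any fixed routine or test function. They do not depend on $\eps$ or $t$, nor on the policy in the converse. We write $\Delta Z=Z(t+1)-Z(t)$, and $\E_t$ for expectation given the history before the decision in slot $t$.

Let $\av Z$ denote the limit of $T^{-1}\sum_{t<T}\E Z(t)$ along a sequence of horizons on which all the averages in use converge. Every sequence has such a subsequence, so our estimates also apply to upper limits.

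Suppose that $Z\ge0$ starts at a constant, increases by at most a constant per slot, and has bounded time averages of $\E Z^k$. Then $Z(T)^{k+1}\le C+C\sum_{t\le T}Z(t)^k$, so $\E Z(T)^k=o(T)$. Hence $\av{\Delta\Psi}=0$ whenever $|\Psi|$ is bounded by a multiple of $1+Z^k$. We use this fact without further comment.

Let $\ell=\ell(S(t))$, let $z=\sum_jc_jb_j\ind{Q_j=0}$ be the wasted service, and put $\zeta=\ell+z$. Then $\Delta W=c\cdot a-c\cdot b+z$ is bounded, and
\begin{equation}\label{eq:W}
\E_t\Delta W=\E_t\zeta-\eps,\qquad\text{so that }\av\zeta=\eps\text{ for every stable policy.}
\end{equation}
Let $y,y',y''$ be bounded and let $Y'=y$. Expanding $\av{\Delta Y(X)}=0$ to second order and multiplying by $\sigma^2/(2\eps^2)$ gives, for every stable policy,
\begin{equation}\label{eq:taylor}
\av{y(X)\Big(\frac\zeta\eps-1\Big)+y'(X)\frac{(\Delta W)^2}{\sigma^2}}=O(\eps).
\end{equation}

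Finally, let $R_N(\nu)$ be the minimum of $\E\sum_{t<N}[\sum_iw_iA_i(t)+\nu\ell(S(t))]$ when all ages start at $1$ and queues and batteries are ignored. By backward induction, a deterministic rule attains it.

\begin{lemma}\label{lem:block}
For all $N\ge2$ and $\nu\ge0$, we have $R_N(\nu)\ge2N\sqrt{K\nu}-C(N+\nu)\log N$.
\end{lemma}
\begin{IEEEproof}
Append $\lceil(\log N)/\min_ip_i\rceil$ solo attempts by each sensor to an optimal rule. This gives a routine of length $N'=N+O(\log N)$. The appended attempts of a given sensor all fail with probability at most $1/N$. Its expected age at the start of any run is therefore at most $O(\log N)+N'/(N-1)=O(\log N)$.

These initial ages add $O(N\log N)$ to the cost of the first $N$ steps, and the appended steps cost $O((N+\nu)\log N)$. Thus $N'(\alpha+\nu\bar\ell)\le R_N(\nu)+C(N+\nu)\log N$. The claim follows from $\alpha+\nu\bar\ell\ge2\sqrt{\nu\alpha\bar\ell}\ge2\sqrt{K\nu}$.
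\end{IEEEproof}

Under any policy in the real system, $R_N(\nu)$ is a lower bound on the conditional expected cost of any $N$ consecutive slots. Indeed, larger initial ages only increase the cost, batteries only restrict the choices, and arrivals act as independent randomization.

\section{Proof of Theorem~\ref{thm:phi}}\label{app:phi}
Write $f=f_u$, so that $f'=(u-1)f$ and $f$ decays exponentially. If $y\in C^1$ and $y,y'$ grow at most polynomially, then
\begin{equation}\label{eq:parts}
\int[y'+(u-1)y]f=-y(0)f(0).
\end{equation}
For $y\ge0$, the inequality $1/u+uy\ge2\sqrt y$ gives
\begin{equation}\label{eq:dual}
J(u)\ge\int(2\sqrt y-y+y')f.
\end{equation}
Taking $y=x$ and $y=1$ in \eqref{eq:parts} gives
\begin{equation}\label{eq:ident}
M(u)=1+\int xuf,\qquad J(u)=1+f(0)+\int\frac{(u-1)^2}uf.
\end{equation}

\subsubsection{Convexity}
The constant $u=1-1/q$ has $M=q$ and $J=q/(q-1)$, so $\Phi$ is finite on $(1,\infty)$. Let $u_1,u_2\in\mathcal U$ and $t\in(0,1)$. Put $f=tf_{u_1}+(1-t)f_{u_2}$ and $g=tf_{u_1}/f$. Then $f=f_u$ for $u=gu_1+(1-g)u_2$. Since $g'=g(1-g)(u_1-u_2)$, we have $u\in\mathcal U$. The mean is affine in $f$, and Jensen's inequality gives $J(u)\le tJ(u_1)+(1-t)J(u_2)$. Hence $\Phi$ is convex and continuous. It is nonincreasing by definition.

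\subsubsection{Small $q$}
Since $e^xf(x)$ increases, $f$ stochastically dominates the unit exponential law. By \eqref{eq:ident} and the Cauchy--Schwarz inequality,
\[
(M(u)-1)J(u)\ge\Big(\int\sqrt x\,f\Big)^2\ge\Gamma(3/2)^2=\pi/4 .
\]
Conversely, fix $u_0\in\mathcal U$ and take $u=tu_0$ with $t\downarrow0$. Then $M(u)$ is continuous in $t$ and tends to $1$, and $(M(u)-1)J(u)\to\int xu_0e^{-x}\cdot\int e^{-x}/u_0$. Smooth truncations of $u_0=x^{-1/2}$ bring this product arbitrarily close to $\pi/4$.

\subsubsection{Large $q$}
Fix $\xi>0$ and put $\beta=2a_\star/3$, $\varphi(x)=\Ai(\beta x-a_\star+\xi)$ and $k=2\varphi'/\varphi$. The Airy equation gives $-2k'-k^2=4\beta^2(a_\star-\xi-\beta x)$. Together with $\Ai'(x)/\Ai(x)=-\sqrt x+O(1/x)$, it also shows that $kk'$ is bounded. For $g(x)=k(x/q)/q$ and $y=(1-g)^2$,
\[
2\sqrt y-y+y'\ge1-g^2-2g'+2gg'=1+\frac{4\beta^2}{q^2}\Big(a_\star-\xi-\frac{\beta x}q\Big)+O(q^{-3}).
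\]
Insert this in \eqref{eq:dual}, use $M(u)\le q$, and let $q\to\infty$ and then $\xi\to0$. This gives $\liminf q^2(\Phi(q)-1)\ge16a_\star^3/27$.

For the upper bound, let $\varphi$ be smooth, positive on $(0,\infty)$ and eventually a decaying exponential. Assume $\varphi(0)=0<\varphi'(0)$, $\int\varphi^2=1$ and $\int x\varphi^2<1$. Take $f(x)\propto\varphi(x/q+q^{-2/3})^2$ and $u=1+f'/f$. For large $q$ we have $u\in\mathcal U$, $u\ge1-O(1/q)$, $M(u)\le q$ and $f(0)=O(q^{-7/3})$. By \eqref{eq:ident}, $\limsup q^2(\Phi(q)-1)\le4\int\varphi'^2$.

By rescaling $x$, the bound $4(\int\varphi'^2)(\int x\varphi^2)^2$ holds without the restriction on the mean. Modifying only the far tail, we can approximate the normalized function $\Ai(x-a_\star)$. For this function, the standard Airy integrals give $\int\varphi'^2=a_\star/3$ and $\int x\varphi^2=2a_\star/3$. This proves (c).

For $q>4$, take $f\propto(x+\xi)^3e^{-4x/q}$. Then $u\ge1-4/q$ and $M(u)\le q$. As $\xi\to0$, we have $f(0)\to0$ and $\int(u-1)^2f\to8/q^2$. Now \eqref{eq:ident} gives the last bound in (b).

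\subsubsection{The differential equation}
For $\gamma>0$, consider
\[
P'(t)=-2+2t\,(1-h/P(t)),\qquad P(0)=\gamma,
\]
for as long as $P>0$. Once $P<h$, this remains true, and $P'<0$. Once $P'>0$, this also remains true, because $P''=2/t>0$ at any zero of $P'$. The values of $\gamma$ for which these two events occur therefore form disjoint open sets.

The first set contains $(0,h)$. The second contains $(4+2h,\infty)$, since there $P(2)\ge\gamma-4>2h$. By connectedness, some $\gamma$ is in neither set, and then $h\le P\le\gamma$ on $[0,\infty)$. Define $y_h$ by $y_h'=P(\sqrt{y_h})$ and $y_h(0)=0$. It is $C^1$ on $[0,\infty)$ and smooth on $(0,\infty)$. Differentiation shows that the left side of \eqref{eq:ode} is constant, so it equals $\gamma$.

For any solution as in (a), inequality \eqref{eq:dual} gives $J(u)+hM(u)\ge\gamma$ on $\mathcal U$. The function $u_h=y_h^{-1/2}\le(hx)^{-1/2}$ is integrable at zero and vanishes at infinity. It satisfies \eqref{eq:parts} and gives equality in \eqref{eq:dual}.

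Compose $u_h$ with a smooth nondecreasing map that is the identity on $[1/k,k]$, is constant near $0$ and $\infty$, and moves other points toward $1$. For $k\ge2$ the result $u_k$ is in $\mathcal U$, with $u_k\le\max(u_h,1/2)$ and $1/u_k\le\max(1,1/u_h)$. Dominated convergence as $k\to\infty$ gives
\begin{equation}\label{eq:gamma}
\gamma=\inf_{u\in\mathcal U}[J(u)+hM(u)].
\end{equation}
Thus $\gamma$ is unique, and $\Phi(q)\ge\gamma(h)-hq$.

Let $-h$ be a subgradient of $\Phi$ at $q$. We have $h>0$, since otherwise $\Phi$ would be constant on $[q,\infty)$, contrary to (c). For every $u\in\mathcal U$, we have $M(u)>1$ and
\[
J(u)+hM(u)\ge\Phi(M(u))+hM(u)\ge\Phi(q)+hq.
\]
With \eqref{eq:gamma}, this proves (a). Finally, $y_h$ is strictly increasing, so \eqref{eq:dual} is strict for $u\equiv1-1/q$. Hence $q/(q-1)>\gamma(h)-hq=\Phi(q)$.

\section{Converse Part of Theorem~\ref{thm:main}}\label{app:conv}
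Fix a stable policy. Summing Lemma~\ref{lem:block} over consecutive blocks, using $\av\ell\le\eps$ and letting $N\to\infty$ gives $\overline A+\nu\eps\ge2\sqrt{K\nu}$. The choice $\nu=K/\eps^2$ proves the inequality in (a).

In the next two steps, $y\ge0$ is smooth, nondecreasing and eventually constant. It acts as a workload-dependent price on loss.

\subsubsection{The queues limit the priced loss}
Linear programming duality for \eqref{eq:sigma} gives a vector $\beta$ with $v(S)\ge\sigma^2+\beta\cdot(r(S)-\lambda^*)$ for $S\subseteq\mathcal J$. By (A2), this holds for all $S$ after subtracting $C\ell(S)$ from the right side. Consequently,
\begin{equation}\label{eq:var}
\E_t[(\Delta W)^2+\beta\cdot\Delta Q]\ge\sigma^2-C(\eps+\E_t\zeta).
\end{equation}
The function $\Psi=y'(X)\,\beta\cdot Q$ is bounded for fixed $\eps$, and
\[
\Delta\Psi=y'(X)\,\beta\cdot\Delta Q+(\beta\cdot Q)\,\Delta y'(X)+O(\eps).
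\]
The middle term vanishes unless $X\le C$, in which case $|Q|\le C/\eps$ because all $c_j>0$. Also $\E_t\Delta y'(X)=O(\eps^2+\eps\E_t\zeta)$. From $\av{\Delta\Psi}=0$ and \eqref{eq:W}, we get $\av{y'(X)\beta\cdot\Delta Q}=O(\eps)$.

Multiply \eqref{eq:var} by $y'(X)\ge0$, average, and substitute into \eqref{eq:taylor}. Since $\ell\le\zeta$, this yields
\begin{equation}\label{eq:budget}
0\le\frac1\eps\av{y(X)\ell}\le\av{y(X)-y'(X)}+O(\eps).
\end{equation}

\subsubsection{Freshness requires priced loss}
Let $N=\lceil\eps^{-3/2}\rceil$. Apply Lemma~\ref{lem:block} conditionally on the history at time $t_0$, with $\nu=Ky(X(t_0))/\eps^2$. After multiplication by $\eps/(KN)$, it reads
\begin{equation}\label{eq:window}
\frac1N\sum_{t=t_0}^{t_0+N-1}\E\Big[\frac\eps K\sum_iw_iA_i(t)+\frac{y(X(t_0))\ell(S(t))}\eps\Big]\ge2\E\sqrt{y(X(t_0))}-O\big(\sqrt\eps\log(1/\eps)\big).
\end{equation}
Within this window, \eqref{eq:W} shows that $W(t)-W(t_0)$ is at least $-\eps N$ plus a martingale with bounded increments. For small $\eps$, Azuma's inequality gives
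\[
\mathbb P\big[X(t_0)>X(t)+\eps^{1/8}\big]\le\exp(-\eps^{-1/4}/C).
\]
Since $y$ is nondecreasing, bounded and Lipschitz, it follows that
\[
\E[y(X(t_0))\ell(S(t))]\le\E[y(X(t))\ell(S(t))]+C\eps^{1/8}\E\ell(S(t))+O(\eps^2).
\]
This one-sided estimate holds even if the policy concentrates its loss in long bursts. Average \eqref{eq:window} over $t_0$, and use $\av\ell\le\eps$ and \eqref{eq:budget}. Uniformly over stable policies,
\begin{equation}\label{eq:conv}
\frac{\eps\overline A}K\ge\av{2\sqrt{y(X)}-y(X)+y'(X)}-O(\eps^{1/8}).
\end{equation}

\subsubsection{Choice of the price}
If $\overline Q\le qD_\eps$, then $\av X\le q$. Fix $\xi>0$. Choose a smooth, nondecreasing, eventually constant function $\rho$ with $\rho(0)=0$, $\rho'(0)=1$ and $-\xi\le\rho''\le0$.

We have $\rho-\rho'\le(1+\xi)x-1$. Taking $y=\rho$ in \eqref{eq:budget} therefore gives $(1+\xi)q\ge1-O(\eps)$. This proves (b).

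For (c), take $y(x)=y_h(\xi+\rho(x))$ and let $g(x)=x-\rho(x)$. Since $g(0)=g'(0)=0$ and $0\le g''\le\xi$, we have $g'^2\le2\xi g$. By \eqref{eq:ode} and $y_h'\le\gamma$,
\[
2\sqrt y-y+y'+hx\ge\gamma-h\xi+hg-\gamma g'\ge\gamma-h\xi-\frac{\gamma^2\xi}{2h}.
\]
Use this in \eqref{eq:conv}, and let $\eps\to0$ and then $\xi\to0$. We obtain $\liminf\eps A^*_\eps(qD_\eps)\ge K[\gamma(h)-hq]$. Maximizing over $h$ gives $K\Phi(q)$.

\section{Proof of Lemma~\ref{lem:ach} and Achievability in Theorem~\ref{thm:main}}\label{app:ach}
Let $\omega$ be the state of the routine, that is, the outcomes observed in its current run. It ranges over a finite set. Write $S(\omega)$ for the next set and $\omega^+$ for the state after one step.

For a function $\phi(\omega)$, let $\bar\phi$ be its expected sum over a run divided by the length of the run. Let $\psi_\phi(\omega)$ be the expected sum of $\phi-\bar\phi$ over the remaining steps of the run, plus a constant that makes it nonnegative. Then
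\begin{equation}\label{eq:poisson}
\E[\psi_\phi(\omega^+)\mid\omega]-\psi_\phi(\omega)=\bar\phi-\phi(\omega).
\end{equation}
Throughout, $\eps$ is small.

\subsubsection{Batteries and short queues}
If $I_i$ indicates that battery $i$ is empty, then $\E_t\Delta I_i\le\theta-\delta_iI_i$. Hence $\av{1-H}=O(\eps)$.

For $j\ge2$, the drift of $Q_j$ is at most $-\eta/2$ when $Q_j>L$, and at least $\eta/2$ otherwise. Let $Z_j=|Q_j-L|$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E_te^{\eta Z_j(t+1)/4}\le(1-\eta^2/16)\,e^{\eta Z_j(t)/4}+2 .
\]
Summing over $t$ gives $\av{e^{\eta Z_j/4}}\le32/\eta^2$. Since $\eta L\ge\eps^{-1/4}$,
\begin{equation}\label{eq:stock}
\av{\ind{Z_j\ge L}}=O(\eps^2),\qquad\av{Z_j^2}=O(1/\eps).
\end{equation}

\subsubsection{Stability}
Let $\psi_\ell$ correspond to $\phi(\omega)=\ell(S(\omega))$, and put
\[
\widetilde W=W+\psi_\ell(\omega)+\sum_{j\ge2}\frac{C_0}\eta e^{-\eta Q_j/4}.
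\]
Its increments are bounded, and $0\le\widetilde W-W\le C/\eta$. For a large constant $C_0$, the $j$th summand has drift at most $-c_j$ when $Q_j=0$. This cancels the service wasted at queue $j$. Its drift is nonpositive for $1\le Q_j\le L$, and at most $(C_0/\eta)e^{-\eta L/4}=o(\eps)$ for $Q_j>L$.

Data slots have zero loss, so \eqref{eq:W} and \eqref{eq:poisson} give
\[
\E_t\Delta\widetilde W\le\eps(u(X)-1)+o(\eps)+c_1\ind{Q_1=0}.
\]
Outside a bounded interval of values of $X$, the function $u-1$ is bounded above by a negative constant. Inside that interval, $\widetilde W\le C/\eps$. When $Q_1=0$, we have $\widetilde W\le C(L+\sum_{j\ge2}Z_j)$. Thus, for some constant $\beta>0$,
\[
\E_t\Delta(\widetilde W^3)\le3\widetilde W^2\E_t\Delta\widetilde W+C(\widetilde W+1)\le-\beta\eps\widetilde W^2+\frac C\eps+C\sum_{j\ge2}Z_j^2 .
\]
Summing and using \eqref{eq:stock} proves stability and $\av{X^2}=O(1)$. In particular, $\av z\le\eps$ by \eqref{eq:W}.

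\subsubsection{Averaging over the routine}
Let $G,G',G''$ be bounded. We have $\Delta G(X)=O(\eps)$ and $\E_t\Delta G(X)=O(\eps^2+\eps\E_tz)$. The state $\omega$ changes with probability $O(\eps)$. Hence, for any fixed function $\psi$,
\begin{equation}\label{eq:slow}
\E_t[\psi(\omega(t+1))\,\Delta G(X)]=O(\eps^2+\eps\E_tz).
\end{equation}
The identity $\av{\Delta(\psi_\phi(\omega)G(X))}=0$ now gives $\av{\theta G(X)(\phi(\omega)-\bar\phi)}=O(\eps^2)$. Since $\av{1-H}=O(\eps)$,
\begin{equation}\label{eq:avg}
\av{u(X)G(X)(\phi(\omega)-\bar\phi)}=O(\eps).
\end{equation}

\subsubsection{The law of the workload}
Let $F$ and $F'$ be bounded and continuous, let $F_u=\int Ff_u$, and put
\[
y(x)=-\frac1{f_u(x)}\int_x^\infty(F-F_u)f_u .
\]
Then $y(0)=0$ and $y'+(u-1)y=F-F_u$. The ratio $f_u(x+t)/f_u(x)$ decays exponentially in $t$, uniformly in $x$, so $y,y',y''$ are bounded.

We evaluate the terms of \eqref{eq:taylor}. Since $\E_t\ell=\theta\ell(S(\omega))$, equation \eqref{eq:avg} gives $\av{y(X)\ell}/\eps=\av{y(X)u(X)}+O(\eps)$. The choice of mixture gives $\E_t(\Delta W)^2=\sigma^2+O(\eta+\E_tz)$. If $z>0$ and all $Z_j<L$, then $Q_1=0$, so $|y(X)|\le CX=O(\eps L)$. By \eqref{eq:stock}, $\av{|y(X)|z}/\eps=O(\sqrt\eps)$. Therefore
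\begin{equation}\label{eq:law}
\av{F(X)}=F_u+O(\eta).
\end{equation}
Since $\av{X^2}=O(1)$, truncation gives $\av X\to M(u)$. Also $0\le\sum_jQ_j-W/c_1\le\sum_{j\ge2}Q_j$, and the last sum has average $O(\eps^{-1/2})$. Thus $\overline Q/D_\eps\to M(u)$.

\subsubsection{The ages}
Fix a sensor $i$ and write $A=A_i$. Let $\tau(\omega)$ be the expected number of routine steps up to and including its next delivery. It is finite and satisfies $\tau(\omega)=1+\E[(1-b_i)\tau(\omega^+)\mid\omega]$. Between deliveries $g$ steps apart, both the age and the number of remaining steps run through $1,\dots,g$. Hence $\bar\tau$ equals the average age $\alpha_i$ of sensor $i$ under the routine, and $\alpha=\sum_iw_i\alpha_i$.

From any state, all batteries become nonempty within $O(1)$ expected slots, and they stay so until the next routine step. The expected wait for that step is thus $O(1/\eps)$. Since $\tau$ is bounded, the expected time to the next delivery is also $O(1/\eps)$. Applying Markov's inequality to successive intervals gives $\sup_t\E A(t)^2=O(\eps^{-2})$. By the Cauchy--Schwarz inequality, $\av{Az}$ and $\av{A(1-H)}$ are $O(\eps^{-1/2})$.

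The recursion for $\tau$ gives
\[
\E_t\Delta(A\tau)=(1-\theta)\tau+\theta\big[(A+1)(\tau-1)+\E[b_i\tau(\omega^+)\mid\omega]-A\tau\big]=\tau-\theta A+O(\eps).
\]
Let $\Psi=A\tau(\omega)/u(X)$. As in \eqref{eq:slow}, the change of $1/u(X)$ contributes $O(A(\eps^2+\eps\E_tz))$ to $\E_t\Delta\Psi$. Therefore $\av{\Delta\Psi}=0$ yields
\[
\frac\eps{\bar\ell}\av A=\av{\frac{\tau(\omega)}{u(X)}}+O(\sqrt\eps).
\]
By \eqref{eq:avg} with $G=u^{-2}$ and \eqref{eq:law} with $F=1/u$, the right side tends to $\alpha_iJ(u)$. Summing with the weights $w_i$ proves Lemma~\ref{lem:ach}.

\subsubsection{Completion of Theorem~\ref{thm:main}}
Let $1<q'<q$. For any routine and any $u$ with $M(u)\le q'$, Algorithm~\ref{alg} satisfies $\overline Q\le qD_\eps$ for small $\eps$. Taking infima gives $\limsup\eps A^*_\eps(qD_\eps)\le K\Phi(q')$. Continuity of $\Phi$ proves (c). Letting $q\to\infty$ proves the limit in (a).

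\section{Proofs of Lemma~\ref{lem:K} and Theorem~\ref{thm:mpr}}\label{app:K}
\subsubsection{Lemma~\ref{lem:K}}
Suppose that a routine delivers updates of sensor $i$ at rate $\mu_i$. Jensen's inequality for the inter-delivery times gives the standard bound $\alpha\ge\sum_iw_i/(2\mu_i)$ \cite{kadota,talak}. Under \eqref{eq:star}, $\bar\ell\ge\sum_i\kappa_i\mu_i$. The Cauchy--Schwarz inequality proves (a).

For (b), fix numbers $t_i>0$ and a large horizon $N$. At the times $\lfloor k\sqrt Nt_i\rfloor$, $k\ge1$, sensor $i$ joins a first-come-first-served list, unless it is already on it. When $i$ is at the head, use $S_i$ until $i$ is decoded. When the list is empty, use a zero-loss set.

Each turn has expected loss $\kappa_i$. The time spent on the list is dominated by a sum of $n$ geometric variables, so its second moment is bounded. Each inter-delivery time is at most $\sqrt Nt_i+1$ plus such a waiting time. Hence
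\[
R_N(N)\le N^{3/2}\Big[\sum_i\Big(\frac{w_it_i}2+\frac{\kappa_i}{t_i}\Big)+o(1)\Big].
\]
By Lemma~\ref{lem:block}, the sum is at least $2\sqrt K$. At $t_i=t_i^*=\sqrt{2\kappa_i/w_i}$ it equals $2\sqrt{K_\kappa}$, so $K\le K_\kappa$.

Now suppose that $g=\sum_i\kappa_ip_{i/S}-\ell(S)>0$ for some $S$. We align the periods, as is done in inventory replenishment \cite{roundy}. Choose $\xi>0$ with $\xi^2\sum_iw_i<2g$. Dirichlet's simultaneous approximation theorem gives $P>0$ and positive integers $n_i$ with $|P-n_it_i^*|\le\xi$.

With $t_i=P/n_i$, all sensors are due together at the times $\lfloor k\sqrt NP\rfloor$. Just before each such time, the list is empty with probability $1-o(1)$. In that event, use $S$ once and list only the sensors that were not decoded. This saves expected loss $g$ and delays the list by one slot. The same argument now gives
\[
2\sqrt K\le\sum_i\Big(\frac{w_it_i}2+\frac{\kappa_i}{t_i}\Big)-\frac gP
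=2\sqrt{K_\kappa}+\sum_i\frac{w_i(P-n_it_i^*)^2}{2n_iP}-\frac gP<2\sqrt{K_\kappa}.
\]

\subsubsection{Theorem~\ref{thm:mpr}}
First suppose that some $S\subseteq\mathcal J$ violates \eqref{eq:weak}. If $\sum_j\lambda_j^*/p_j\le1$, we could use $S$ in a small fraction of the slots and serve the rest of $\lambda^*$ by singletons, with time to spare. This contradicts (A1). Hence $\sum_j\lambda_j/p_j>1$ for small $\eps$. Time sharing is then unstable, and the ratio is infinite.

Otherwise, $\Lambda$ is the time-sharing simplex and $c_j=1/p_j$. For a feasible $\pi$, the objective of \eqref{eq:sigma} equals $\E(c\cdot a)^2-2+\sum_S\pi_S\E[(c\cdot b)^2\mid S]$. The last sum is at least $\sum_jc_j^2\lambda_j^*$, with equality for a mixture of singletons. Restricting to time sharing therefore leaves $c$, $\sigma^2$ and $D_\eps$ unchanged.

The proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:K} apply verbatim when only the empty set and singletons are allowed. Take $\kappa_i=1/p_i$ and $S_i=\{i\}$. The restricted system has constant $K_\kappa$, so the ratio tends to $K_\kappa/K$. For the unrestricted system, \eqref{eq:star} is exactly \eqref{eq:weak}. By Lemma~\ref{lem:K}, the limit equals $1$ if and only if MPR is weak.

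\section{Proof of Theorem~\ref{thm:dpp}}\label{app:dpp}
Write $A=A_2$, $p=p_{2/S(t)}$ and $V'=V/p_1^2$. Here $W=Q_1/p_1$ and $\sigma^2=2(1-p_1)/p_1$, so $q=1+2V'/\sigma^2$. The policy maximizes $V'Ap_{2/S}-W\ell(S)$, which is zero for $S=\{1\}$. Also $\ell(S)\ge\kappa p_{2/S}$, with equality for some set containing the sensor. With $U=\max[V'A-\kappa W,0]$, it follows that
\begin{equation}\label{eq:dpp}
0\le V'Ap-W\ell\le p\,(V'A-\kappa W)\le U.
\end{equation}
If $U>0$ and the battery is nonempty, the maximum is positive. Then $p\ge p_{\min}$, the smallest positive value of $p_{2/S}$.

The process $U$ increases by at most a constant $C$ per slot. It is at most $V'$ initially and after each delivery. Thus $U(t)>V'+Ck$ requires $k$ preceding slots with $U>0$ and no delivery. An energy arrival followed by a successful attempt ends such a stretch, so its probability is at most $(1-\delta_2p_{\min})^{\lfloor k/2\rfloor}$. All moments of $U(t)$ are therefore bounded uniformly in $t$ and $\eps$.

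Using $Wz=0$, \eqref{eq:dpp} and $A\le C(W+U)$, we get
\[
\E_t\Delta(W^3+3V'AW)\le-3\eps W^2+C(W+A)\le-\eps W^2+C/\eps+CU.
\]
Hence the policy is stable, $\av{W^2}$ and $\av{A^2}$ are $O(\eps^{-2})$, and quadratic functions of $(A,W)$ have zero average drift.

By \eqref{eq:W} and (A2), the sensor transmits in a fraction $O(\eps)$ of the slots. Its battery is therefore empty in a fraction $O(\eps)$, and $\av{\ind{U>0}}=O(\eps)$. The Cauchy--Schwarz inequality gives $\av{U^2}=o(1)$, $\av{AU}=o(1/\eps)$ and $\av{A\zeta}=O(\eps^{-1/2})$. Also $\av{(\Delta W)^2}=\sigma^2+O(\eps)$, since $S(t)=\{1\}$ and $z=0$ in all but a fraction $O(\eps)$ of the slots.

Setting the average drifts of $A$, $A^2$, $W^2$ and $AW$ to zero gives
\begin{align*}
\av{Ap}&=1,&\av{A^2p}&=2\av A-1,\\
\eps\av W&=\av{W\ell}+\sigma^2/2+O(\eps),&\av{AWp}&=\av W+O(\eps^{-1/2}).
\end{align*}
By \eqref{eq:dpp}, $\av{W\ell}\to V'$. Thus $\eps\av W\to V'+\sigma^2/2$, which means $\overline Q/D_\eps\to q$. Multiplying \eqref{eq:dpp} by $A$ gives $V'\av{A^2p}=\kappa\av{AWp}+o(1/\eps)$. Therefore
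\[
\eps\av A\to\frac\kappa2\cdot\frac{V'+\sigma^2/2}{V'}=K\frac q{q-1}.
\]
The strict inequality follows from Theorem~\ref{thm:phi}(b).

\end{document}
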